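# An adaptive subsolution procedure for computing value functions of controlled degenerate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-horizon control of a possibly degenerate diffusion in $\mathbb R^d$. Coefficients and costs are bounded, $\frac12$-Hölder in time, and have smoothness $s\in[1,2]$ in the state, ranging from Lipschitz to $C^{1,1}$. For finitely many actions, a deterministic procedure computes a lower bound within $\varepsilon$ of the value function, uniformly on the unit cube, using $O(\varepsilon^{-d/s-13})$ real-number operations. Every algorithm needs order $\varepsilon^{-d/s}$ evaluations of the data in the worst case, so the coefficient of $d$ is optimal. The procedure generates non-decreasing subsolutions of a time-discretized problem. Each one determines the anisotropic cells on which the next is built.

**2020 AMS subject classifications:** 49L20, 65M15, 65Y20, 90C39, 93E20.

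**Key words and phrases:** stochastic optimal control, degenerate diffusion, discrete-time subsolution, semiconcavity, adaptive approximation, computational complexity.

## 1 Introduction

This article determines, up to an additive constant in the exponent, the cost of computing the value function of a controlled diffusion to uniform accuracy $\varepsilon$.

The horizon is finite, and the diffusion coefficient may be controlled and may degenerate. The data are bounded, $\frac12$-Hölder in time, and have smoothness $s\in[1,2]$ in the state. For a finite action set we show that $O(\varepsilon^{-d/s-13})$ operations give a guaranteed lower bound within $\varepsilon$ of the value function on the unit cube. If the actions range over $[0,1]^m$ and the data are Lipschitz in the action, the cost is multiplied by $\varepsilon^{-m}$. Conversely, order $\varepsilon^{-d/s}$ evaluations of the data are necessary even for a single initial state. For $C^{1,1}$ data the leading exponent is therefore $d/2$, as for a second-order method applied to a smooth solution, although the value function generally has kinks.

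Our starting point is Fischer (2011). He constructs non-decreasing subsolutions of discrete-time problems, including Euler discretizations of diffusions, as pointwise maxima of cones. He proves convergence at a fixed initial state, without a rate, and suggests that other building elements could exploit additional regularity. Related cutting methods are studied by Ahmed et al. (2022) and Zhang and Sun (2022). For $N$ stages, the latter obtain iteration bounds of order $(N/\varepsilon)^d$.

The standard methods for diffusions are monotone grid schemes; see Krylov (2000) and Barles and Jakobsen (2007). With Lipschitz data, the error bound for the semi-Lagrangian scheme with time step $h$ is of order $h^{1/4}+\Delta x/h$ (Debrabant and Jakobsen, 2013; Picarelli and Reisinger, 2020). This calls for $\varepsilon^{-5d-4}$ space-time nodes. Under a structural condition on the diffusion matrix, the estimate of Krylov (2005) reduces the number to $\varepsilon^{-2d-4}$. Sharper estimates on uniform grids would not lead to $d/2$, since piecewise polynomials of fixed degree on such a grid approximate a kink only to first order.

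Another approach optimizes over subsolutions (Fleming and Vermes, 1989; de Farias and Van Roy, 2003). Rates for polynomial subsolutions are given by Korda et al. (2017) and Schlosser et al. (2024), under regularity assumptions on the value function. The objective of such a program controls an integral of the error. An additional argument is needed to control its maximum.

A known semiconcave function can be approximated with $O(\varepsilon^{-d/2})$ adapted pieces; see Dudley (1974) and, in the context of control, Gaubert et al. (2011). The difficulty is the accumulation of errors. A backward recursion that allows an error $\varepsilon/N$ at each step uses $(N/\varepsilon)^{d/2}$ pieces, and $N$ is itself a power of $1/\varepsilon$. In the procedure below, $N$ enters the cost only as $N^3$. We know of no earlier algorithm with the bounds stated above.

The proof has two main steps. First, we construct a subsolution that is uniformly close to the value function and smooth on every region where the value function is nearly affine. Its local Taylor polynomials are so accurate that their errors can be summed over time. The construction combines shaking of the coefficients (Krylov, 2000) with exponential mixing of subsolutions (Dupuis and Wang, 2007), applied here to Gaussian averages of all shapes. It is akin to the entropic barrier of Bubeck and Eldan (2019). Second, we show that an approximately stationary point of a suitable convex energy is accurate on *every* cell. This uses truncation in the manner of De Giorgi (1957) and the hole-filling device of Widman (1971). The cells are Macbeath regions, organized in a hierarchy as in Arya et al. (2017).

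Section 2 sets up the problems and Section 3 describes the scheme. The smooth subsolution is constructed in Section 4. Convergence and cost are established in Section 5 for discrete time and in Section 6 for diffusions. Section 7 discusses limitations. The appendices contain the construction of the cells and standard regularity estimates.

## 2 The control problems

Let $B$ be a $d_1$-dimensional Wiener process. For progressively measurable controls $u$ with values in $\Gamma$, consider
$$dX_r=b(r,X_r,u_r)\,dr+\sigma(r,X_r,u_r)\,dB_r,\qquad X_t=x\in\mathbb R^d,$$
and the value function
$$\bar V(t,x)=\inf_u\mathbf E\Big[\int_t^1f(r,X_r,u_r)\,dr+F(X_1)\Big].$$
We call $b,\sigma,f,F$ the *data*. Fix $L\ge1$ and $s\in[1,2]$.

**(A1)** Either $\Gamma$ is finite, in which case we set $m=0$, or $\Gamma=[0,1]^m$.

**(A2)** The data are bounded by $L$. With constant $L$, they are $\frac12$-Hölder in $t$, Lipschitz in $x$ and, if $m>0$, Lipschitz in $\gamma$.

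**(A3)** If $s>1$, the $x$-gradients of the data are $(s-1)$-Hölder in $x$ with constant $L$.

An *operation* is an evaluation of the data at a point, a memory access, or an elementary operation on real numbers (arithmetic, comparison, rounding, roots, logarithms). Positive constants $C,c$ depend only on $d,d_1,L,\Gamma$. The accuracy $\varepsilon$ is always small in terms of these quantities, and
$$\ell=\log(1/\varepsilon),\qquad N=\lceil\varepsilon^{-4}\rceil,\qquad h=1/N.$$
Up to the end of Section 5, and in the appendices, we assume (A1), (A2) and the following condition. Section 6 reduces (A3) to it.

**(A4)** The data have period $P\in[1,\ell]$ in each coordinate of $x$. Their $x$-gradients are Lipschitz in $x$ with constant $L\Lambda$, where $1\le\Lambda\le1/\varepsilon$.

Let $y$ be uniformly distributed on $\{-1,1\}^{d_1}$. For a pair $\theta=(\beta,\Sigma)\in\mathbb R^d\times\mathbb R^{d\times d_1}$ write $\theta[y]=h\beta+\sqrt h\,\Sigma y$. Matrices and pairs carry the Euclidean norm of their entries. Then
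$$\mathbf E|z+\theta[y]|^2\le|z|^2+h\big(2|z||\theta|+|\theta|^2\big).\tag{1}$$
Set $\theta_j(x,\gamma)=(b,\sigma)(jh,x,\gamma)$ and $f_j(x,\gamma)=f(jh,x,\gamma)$. The discrete-time value function is given by $V_N=F$ and $V_j=\mathcal L_jV_{j+1}$, where
$$\mathcal L_j\psi(x)=\inf_{\gamma\in\Gamma}\big\{hf_j(x,\gamma)+\mathbf E\,\psi(x+\theta_j(x,\gamma)[y])\big\}.$$

**Definition 1.** Bounded lower semicontinuous functions $w_0,\dots,w_N$ form a *subsolution* if $w_N\le F$ and $w_j\le\mathcal L_jw_{j+1}$ for $j<N$.

Since $\mathcal L_j$ is monotone, subsolutions satisfy $w_j\le V_j$, and the maximum of two subsolutions is a subsolution. The next lemma is proved in Appendix B.

**Lemma 1.** *We have $|V_j|\le2L$ and $|V_j-V_{j+1}|\le C\sqrt h$, and $V_j$ is $C$-Lipschitz. There is $\kappa\le C\Lambda$ such that, with $\varphi_j(x)=\kappa|x|^2-V_j(x)$, the function $\varphi_j-\Lambda|\cdot|^2$ is convex.*

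Given $j$ and $x$, choose $p\in\partial\varphi_j(x)$ and put $D(z)=\varphi_j(x+z)-\varphi_j(x)-p\cdot z$. The vector $\bar p=2\kappa x-p$ is a supergradient of $V_j$, so $|\bar p|\le C$. Thus
$$V_j(x+z)=V_j(x)+\bar p\cdot z+\kappa|z|^2-D(z),\qquad0\le D(z)\le C|z|+\kappa|z|^2.\tag{2}$$
For $\Delta\in[\varepsilon,4L]$ define the *flat region*, or Macbeath region,
$$M_j(x)=\{z:\varphi_j(x+z)+\varphi_j(x-z)-2\varphi_j(x)\le\Delta\}=\{z:D(z)+D(-z)\le\Delta\}.$$
It is a symmetric convex body and depends periodically on $x$.

**Lemma 2.**

*(i) $M_j(x)$ contains the ball of radius $c\min\{\Delta,\sqrt{\Delta/\Lambda}\}\ge c\varepsilon$ and lies in the ball of radius $\sqrt{\Delta/\Lambda}$. On $x+M_j(x)$, the function $V_j$ is within $C\Delta$ of an affine function.*

*(ii) If $x'\in x+\frac18M_j(x)$, then $\frac14M_j(x)\subset M_j(x')\subset4M_j(x)$. Replacing $j$ by $j+1$, or $\Delta$ by $2\Delta$, gives a region between $\frac12M_j(x)$ and $2M_j(x)$.*

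*(iii) $\int_{[0,P]^d}dx/\operatorname{vol}M_j(x)\le CP^d(\Lambda/\Delta)^{d/2}$.*

*Proof.* Part (i) follows from (2) and $D(z)\ge\Lambda|z|^2$.

For (ii), note that a second difference of $\varphi_j$ is a convex function of the increment and vanishes at zero. If $z,z'\in\frac12M_j(x)$, the second difference at $x+z$ with increment $z'$ is at most $D(z+z')+D(z-z')\le2\Delta$. Hence $\frac14M_j(x)\subset M_j(x+z)$. If $z\in\frac18M_j(x)$, then $-z\in\frac12M_j(x+z)$, and we may exchange the two points. The last assertion follows from the same convexity and $|\varphi_j-\varphi_{j+1}|\le\Delta/4$.

For (iii), let $K(x)$ be the set of $p'$ such that $\varphi_j(x+z)\ge\varphi_j(x)+p'\cdot z-\Delta$ for all $z$. The support function of $K(x)-p$ is
$$z\mapsto\inf_{t>0}\frac{D(tz)+\Delta}{t}\ge0$$
(Hiriart-Urruty and Lemaréchal, 1993, Thm. XI.2.1.1). If $z\in\partial M_j(x)$, then $D(z)\ge\Delta/2$ after a possible change of sign, and the infimum is at least $\Delta/2$. So the functional $p'\mapsto p'\cdot z$ varies by at least $\Delta/2$ on $K(x)$. In coordinates where the John ellipsoid of $M_j(x)$ is the unit ball, all widths of $K(x)$ are therefore at least $c\Delta$. It follows that
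$$\operatorname{vol}M_j(x)\cdot\operatorname{vol}K(x)\ge c\Delta^d.$$

Now let $x$ range over a unit cube and $p'$ over $K(x)$. By (2), $p'+\Lambda x$ ranges over a set of diameter $C\Lambda$. Any two such pairs satisfy $(p_1-p_2)\cdot(x_1-x_2)\ge-2\Delta$. If they have the same value of $p'+\Lambda x$, this gives $\Lambda|x_1-x_2|^2\le2\Delta$. By Fubini's theorem, the integral of $\operatorname{vol}K(x)$ over the cube is at most $C\Lambda^d(\Delta/\Lambda)^{d/2}$. This proves (iii). □

## 3 An adaptive scheme for constructing subsolutions

Choose powers of two $R$ and $\delta_*$ with
$$\varepsilon^{-1/(20d)}\le R<2\varepsilon^{-1/(20d)},\qquad \tfrac12hR^{-2}<\delta_*\le hR^{-2}.$$
Let $k=100d$, and fix a multiple $\nu$ of $2\cdot k!$ with $\nu\ge20dk(d+m+6)$. Every fixed power of $\ell$ is $o(R)$, and $R^{-k}\le\varepsilon^5=o(\delta_*)$.

The scheme starts from the subsolution $w^{(0)}_j=-L(2-jh)$. Iteration $n=0,1,\dots$ uses
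$$\Delta=4L\,2^{-n},\qquad\tau=\Delta/\ell^2,$$
and is carried out as long as $\Delta>\varepsilon$. Its input is $w^{(n)}$ together with functions $\tilde V_j$ that can be evaluated in $C\ell$ operations and satisfy
$$V_j-\Delta\le\tilde V_j\le w_j^{(n)}\le V_j.\tag{3}$$
Initially $\tilde V=w^{(0)}$. An iteration has three parts.

**a) Choose the cells.** A *cell* $Q$ consists of a center $x_Q$ and an invertible matrix $T_Q$. Write $Q(r)=x_Q+T_Q(-r,r)^d$. For $r\le3$ these sets will be small, and we regard them as subsets of the torus. Appendix A proves the following.

**Lemma 3.** *From $\tilde V$ and the cells of earlier iterations one can construct families $\mathcal Q_0,\dots,\mathcal Q_N$ with these properties.*

*(i) $cM_j(x_Q)\subset R^3T_Q[-1,1]^d\subset\frac18M_j(x_Q)$ for $Q\in\mathcal Q_j$.*

*(ii) Given $j$ and $x$, a cell $Q\in\mathcal Q_j$ with $x\in Q(1)$ can be found in $C\ell$ operations.*

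*(iii) Each $Q\in\mathcal Q_j$, $j<N$, has a list $\mathcal N(Q)\subset\mathcal Q_{j+1}$ of at most $C$ cells. The sets $Q'(2)$, $Q'\in\mathcal N(Q)$, all meet $Q(3)$ and together cover it. Each cell occurs in at most $C$ lists.*

*(iv) The disjoint union $\mathcal Q$ of the families has at most $CNP^dR^{3d}(\Lambda/\Delta)^{d/2}$ elements. The construction costs at most $\ell^C$ times this bound.*

**b) Fit polynomials.** Let $Q\in\mathcal Q_j$. Let $a_Q$ be the affine function interpolating $\tilde V_j$ at $x_Q$ and at the points $x_Q+R^3T_Qe_i$. By Lemma 2(i),
$$|V_j-a_Q|\le C\Delta\quad\text{on }Q(R^3).\tag{4}$$
The unknowns are the coefficients $\mathbf c=(c_{Q,\alpha})$ of the polynomials
$$w_Q(x)=a_Q(x)+\tau\sum_{|\alpha|\le k}c_{Q,\alpha}\xi^\alpha,\qquad x=x_Q+T_Q\xi.$$

Let $\hat\theta,\hat f,\hat F$ be the interpolants of $\theta_j,f_j,F$ at $x_Q$ and $x_Q+T_Qe_i$ that are affine in $x$. Their errors on $Q(3)$ are at most $C\Delta R^{-6}\le\tau/2$. Choose $\Gamma'\subset\Gamma$ with at most $C\tau^{-m}$ elements, so that replacing any action by a suitable element of $\Gamma'$ changes $\theta_j$ and $f_j$ by at most $\tau/2$.

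For $\gamma\in\Gamma'$, the *violation* $v_{Q,\gamma}(\mathbf c)$ is the least $v\ge0$ for which the following hold.

**(C1)** $|c_{Q,0}|\le\ell^3+v$.

**(C2)** If $j=N$, then $w_Q\le\hat F-\tau+\tau v$ on $Q(2)$.

**(C3)** If $j<N$ and $Q'\in\mathcal N(Q)$, then $|w_Q-w_{Q'}|\le\tau+\tau v$ on $Q(3)\cap Q'(2)$.

**(C4)** If $j<N$, then
$$w_Q(x)\le h\big(\hat f(x,\gamma)-\tau\big)+\mathbf E\,w_{Q_y}(x+\theta[y])+\tau v$$
whenever $x\in Q(2)$, $|\theta-\hat\theta(x,\gamma)|\le\tau$, and the cells $Q_y\in\mathcal N(Q)$ satisfy $x+\theta[y]\in Q_y(2)$.

Cells $Q_y$ as in (C4) always exist. Indeed, $|\theta[y]|\le C\varepsilon^2$, while $T_Q[-1,1]^d$ contains a ball of radius $c\varepsilon R^{-3}$. Hence $x+\theta[y]\in Q(3)$.

The violation is convex and $C$-Lipschitz in $\mathbf c$. For $\delta\in[\delta_*,1]$ we smooth it by setting
$$u_{Q,\gamma}(\mathbf c)=\min_{\mathbf c'}\big\{v_{Q,\gamma}(\mathbf c')/\delta+|\mathbf c-\mathbf c'|^2/\delta^2\big\}.$$
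This Moreau envelope is nonnegative, convex and $C/\delta$-Lipschitz. Its gradient is $2/\delta^2$-Lipschitz, and
$$v_{Q,\gamma}/\delta-C\le u_{Q,\gamma}\le v_{Q,\gamma}/\delta.\tag{5}$$
Define the convex functions
$$e_Q=1+\operatorname*{avg}_{1\le|\alpha|\le k}\big(R^{2|\alpha|}c_{Q,\alpha}\big)^{\nu/|\alpha|}+\operatorname*{avg}_{\gamma\in\Gamma'}u_{Q,\gamma}^\nu,\qquad \mathcal E=\sum_{Q\in\mathcal Q}(e_Q-c_{Q,0}).$$
Thus $\mathcal E$ rewards height and penalizes roughness and violations. Let $E_Q$ be the sum of $e_Q$ and of all $e_{Q'}$ with $Q\in\mathcal N(Q')$. On each block $c_Q$ use the norm
$$\|c_Q\|^2=\sum_\alpha\big(\delta_*^{-1}+R^{2|\alpha|}\big)^2c_{Q,\alpha}^2,$$
with dual norm $\|\cdot\|_*$. Put $\eta=\delta_*/R^2$.

Start from $\mathbf c=0$ and run one *phase* for each of $\delta=1,\frac12,\frac14,\dots,\delta_*$. A phase repeats the following step while it is applicable:

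- Pick a cell with $\|\nabla_Q\mathcal E\|_*>\eta E_Q$. Move $c_Q$ a distance $\|\nabla_Q\mathcal E\|_*/(C_0E_Q)$ in the direction of steepest descent for $\|\cdot\|$.

The constant $C_0$ is fixed in Remark 1.

**c) Update.** With the final coefficients, set
$$w'_j(x)=\max\{w_Q(x):Q\in\mathcal Q_j,\ x\in Q(2)\}-\tau(2-jh),\qquad w^{(n+1)}=\max\{w^{(n)},w'\}.$$
The new $\tilde V_j(x)$ is $w_Q(x)-\tau(2-jh)$, where $Q$ is the cell supplied by Lemma 3(ii).

*Remark 1.* In the norm $\|\cdot\|$, the functions $u_{Q,\gamma}$ and $R^{2|\alpha|}c_{Q,\alpha}$ have bounded, $C$-Lipschitz gradients. They enter $e_Q$ with fixed even exponents. So we can choose $C_0$ such that $\|\nabla_Q\mathcal E\|_*\le C_0E_Q$ and $\nabla_Q\mathcal E$ is $C_0E_Q$-Lipschitz on the unit ball around the current $c_Q$. Each step then lowers $\mathcal E$ by at least $\eta^2/(2C_0)$.

*Remark 2.* The function $u_{Q,\gamma}$ and its gradient are semialgebraic in boundedly many real variables, namely the relevant coefficients, cell parameters, interpolants and step sizes. Their defining formulas come from a finite list independent of $\varepsilon$. By the Tarski–Seidenberg theorem, comparing one of these quantities with a given number takes $C$ operations. Bisection evaluates it to any fixed power of $\varepsilon$ in $C\ell$ operations.

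The energies will stay below a fixed power of $1/\varepsilon$. With sufficient precision, rounding therefore changes the stopping threshold and the decrease in Remark 1 by at most a factor two, and we suppress it. A step affects boundedly many cells. Maintaining a list of the cells eligible for a step, we spend $C\ell|\Gamma'|$ operations per step.

## 4 A subsolution that is smooth on flat regions

The functions constructed in this section are used only in the analysis.

**Proposition 1.** *Let $\varepsilon\le\Delta\le4L$ and $\tau=\Delta/\ell^2$. There are periodic functions $W_j\in C^{k+1}$ such that:*

*(i) $V_j-C\ell\tau\le W_j\le V_j-4\tau$ and $|W_j-W_{j+1}|\le\tau/4$;*

*(ii) $W_j(x)\le h(f_j(x,\gamma)-4\tau)+\mathbf E\,W_{j+1}(x+\theta[y])$ whenever $|\theta-\theta_j(x,\gamma)|\le2\tau$;*

*(iii) $|\partial_z^iW_j(x)|\le C\tau\ell^{3i}$ for $z\in M_j(x)$ and $2\le i\le k+1$, where $\partial_z=z\cdot\nabla$.*

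*Proof. Step 1: perturbed coefficients.* Let
$$U_j(x)=\max_{x'}\{V_j(x')-|x-x'|^2/\tau\}.$$
By Lemma 1, $V_j\le U_j\le V_j+C\tau$, and a maximizer satisfies $|x-x'|\le C\tau$. Put $\theta'=\theta_j(x',\gamma)$. For any $\theta$,
$$U_{j+1}(x+\theta[y])\ge V_{j+1}(x'+\theta'[y])-|x-x'+(\theta-\theta')[y]|^2/\tau.$$
Take expectations, and use (1) and $V_j=\mathcal L_jV_{j+1}$. This gives
$$U_j(x)\le h\big(f_j(x,\gamma)+C\tau+C|\theta-\theta_j(x,\gamma)|^2/\tau\big)+\mathbf E\,U_{j+1}(x+\theta[y]).\tag{6}$$

*Step 2: averaging over all Gaussian shapes.* Let $\zeta$ be standard normal in $\mathbb R^d$, independent of $y$, and let $q=k+1$. Put $\lambda_j=e^{C_1(1-jh)}$, with $C_1$ chosen below. For invertible $A\in\mathbb R^{d\times d}$ define
$$G_j(x,A)=\mathbf E\,U_j(x+A\zeta)-\kappa|A|^2-\lambda_j\Lambda^2|A|^4/\tau+q\tau\log|\det A|,$$
$$\widetilde W_j(x)=\tau\log\int_{\mathbb R^{d\times d}}e^{G_j(x,A)/\tau}\,dA.$$

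Fix $x,\gamma,\theta$ as in (ii). Let $\Theta$ be the derivative of $\theta_j(\cdot,\gamma)$ at $x$, and define the matrix $J_y$ by $J_yz=z+(\Theta z)[y]$. Apply (6) at the point $x+A\zeta$ with the pair $\theta+\Theta A\zeta$. This pair differs from $\theta_j(x+A\zeta,\gamma)$ by at most $2\tau+C\Lambda|A\zeta|^2$. Moreover,
$$\mathbf Ef_j(x+A\zeta,\gamma)\le f_j(x,\gamma)+C\Lambda|A|^2,\qquad\Lambda|A|^2\le\tau+\Lambda^2|A|^4/\tau.$$
Averaging over $\zeta$ yields
$$\mathbf E\,U_j(x+A\zeta)\le h\big(f_j(x,\gamma)+C\tau+C\Lambda^2|A|^4/\tau\big)+\mathbf E\,U_{j+1}(x+\theta[y]+J_yA\zeta).$$
We have $|J_y-I|\le C\sqrt h$ and $|\mathbf EJ_y-I|\le Ch$. Taylor expansion gives $|\mathbf E\log\det J_y|\le Ch$ and $\mathbf E|J_yA|^i\le(1+Ch)|A|^i$ for $i=2,4$. If $C_1$ is large, the decrease of $\lambda_j$ absorbs all quartic terms, so
$$G_j(x,A)\le h(f_j(x,\gamma)+C\tau)+\mathbf E\,G_{j+1}(x+\theta[y],J_yA).$$
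The functional $G\mapsto\tau\log\int e^{G/\tau}dA$ is monotone and convex. Apply it to both sides and use Jensen's inequality. For each $y$, change variables from $A$ to $J_yA$, with Jacobian $(\det J_y)^d$. We obtain
$$\widetilde W_j(x)\le h(f_j(x,\gamma)+C\tau)+\mathbf E\,\widetilde W_{j+1}(x+\theta[y]).\tag{7}$$

*Step 3: distance to the value function.* Fix $j$ and $x$, take $D$ from (2), and put
$$\Phi(A)=\mathbf E\,D(A\zeta)/\tau+\lambda_j\Lambda^2|A|^4/\tau^2.$$
This function is convex, vanishes at zero, and is unchanged when a column of $A$ changes sign. By (2),
$$G_j(x,A)/\tau=V_j(x)/\tau-\Phi(A)+q\log|\det A|+O(1),\tag{8}$$
uniformly in $A$. We have $\Phi(A)\ge|A|^4$ everywhere, and $\Phi(A)\le C$ for $|A|\le\tau/\Lambda$. Hence
$$|\widetilde W_j-V_j|\le C\ell\tau.\tag{9}$$

*Step 4: thin shapes have little weight.* Let $\pi$ be the probability measure with density proportional to $e^{G_j(x,A)/\tau}$. Fix $z\in M_j(x)$, and put
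$$z'=z/\ell^2,\qquad Y(A)=(1+|A^{-1}z'|)(1+\Phi(A)).$$
We claim that
$$\int Y^q\,d\pi\le C.\tag{10}$$

By convexity, $D(tz')\le|t|\tau$ for $|t|\le\ell^2$. By (2), the Gaussian tail $|\zeta_i|>\ell^2$ contributes at most $\tau$ to $\mathbf ED(\zeta_iz')$. Also $\Lambda|z'|^2\le\tau$. Thus $\Phi(z'e_i^\top)\le C$.

Let $A^{(i)}$ be $A$ with column $i$ replaced by $z'$. Setting a column to zero does not increase $\Phi$, by convexity and symmetry. Hence $\Phi(A^{(i)}/2)\le\Phi(A)/2+C$.

Let $\mathcal K=\{\Phi\le1\}$, a symmetric convex body, and let $\vartheta=\max_{\mathcal K}|\det|$. Every matrix $A$ belongs to $(1+\Phi(A))\mathcal K$. Cramer's rule now gives
$$|\det A|\,(1+|A^{-1}z'|)\le|\det A|+\sum_i|\det A^{(i)}|\le C\vartheta(1+\Phi(A))^d.$$
Since $\{\Phi\le t\}\subset t\mathcal K$ for $t\ge1$, it follows that
$$\int Y^q|\det A|^qe^{-\Phi}\,dA\le C\vartheta^q\operatorname{vol}\mathcal K.$$
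On the other hand,
$$\int_{\mathcal K}|\det A|^qe^{-\Phi}\,dA\ge c\,\vartheta^q\operatorname{vol}\mathcal K.$$
To see this, put $\mathcal K$ in John position and use the equivalence of norms on polynomials of degree $d$ in $d^2$ variables. Together with (8), these two bounds prove (10).

*Step 5: derivatives.* We may differentiate $\widetilde W_j$ under the integral up to order $q$, because $|\det A|^q$ cancels the singularity of $|A^{-1}|^q$. Set $\tilde U(\xi)=U_j(x+\xi)-V_j(x)-\bar p\cdot\xi$. By (2),
$$\mathbf E|\tilde U(A\zeta)|\le C\tau(1+\Phi(A)),\qquad|\tilde U(\xi)|\le C(|\xi|+\tau).$$
Let $H(t,A)=\mathbf E[\tilde U(tz'+A\zeta)-\tilde U(A\zeta)]/\tau$. Differentiating the Gaussian density gives, for $1\le i\le q$,
$$|\partial_t^iH(0,A)|\le\frac C\tau|A^{-1}z'|^i\,\mathbf E\big[|\tilde U(A\zeta)|(1+|\zeta|)^i\big]\le C(\ell Y(A))^i.$$
For the last inequality, use the first bound on $\tilde U$ where $|\zeta|\le\ell$ and the second elsewhere, noting that $e^{-\ell^2/4}\le\tau$.

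Up to an affine function of $t$, the value $\widetilde W_j(x+tz')$ equals $\tau\log\int e^{H(t,A)}d\pi$. The chain rule and (10) give $|\partial_{z'}^i\widetilde W_j(x)|\le C\tau\ell^i$ for $2\le i\le q$. This is (iii) for $\widetilde W$.

*Step 6: conclusion.* Since $|U_j-U_{j+1}|\le C\sqrt h$ and $0\le\lambda_j-\lambda_{j+1}\le Ch$,
$$-C\sqrt h-Ch\Lambda^2|A|^4/\tau\le G_j-G_{j+1}\le C\sqrt h.$$
The upper bound passes to $\widetilde W_j-\widetilde W_{j+1}$. For the lower bound, apply Jensen's inequality to the measure $\pi$ at time $j+1$, for which $\int\Phi\,d\pi\le C$ by (10). Thus $|\widetilde W_j-\widetilde W_{j+1}|\le C\sqrt h=o(\tau)$. By (7) and (9), the functions
$$W_j=\widetilde W_j-C_2\tau(\ell+1-jh)$$
have all the required properties when $C_2$ is large. □

## 5 Convergence in discrete time

Fix an iteration whose input satisfies (3). For $Q\in\mathcal Q_j$ put
$$\omega_Q(\xi)=(W_j-a_Q)(x_Q+T_Q\xi)/\tau.$$
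Let $c_Q^*$ be the vector of Taylor coefficients of $\omega_Q$ at zero up to degree $k$.

**Lemma 4.** *On $[-3,3]^d$ we have $|\omega_Q|\le C\ell^2$ and $|\partial^\alpha\omega_Q|\le R^{-2|\alpha|}$ for $1\le|\alpha|\le k+1$. Moreover, $v_{Q,\gamma}(\mathbf c^*)=0$ and $e_Q(\mathbf c^*)\le2$.*

*Proof.* By (4) and Proposition 1(i), $|\omega_Q|\le C\ell^2$ on $(-R^3,R^3)^d$. For $x\in Q(R^3)$, Lemmas 2(ii) and 3(i) give $R^3T_Q[-1,1]^d\subset M_j(x)$. Proposition 1(iii) and polarization yield $|\partial^\alpha\omega_Q|\le C(\ell/R)^{3|\alpha|}$ on the same cube, for $2\le|\alpha|\le k+1$. Interpolating between orders zero and two bounds the gradient by $C\ell^6/R^3$. The stated derivative bounds follow for small $\varepsilon$.

By Proposition 1, the functions $W_j$ satisfy (C1)–(C4) even with $v=-2h$. Replacing $\omega_Q$ by its Taylor polynomial causes an error of at most $CR^{-2k}\le h$. Hence the violations vanish at $\mathbf c^*$, and so do the $u_{Q,\gamma}$. Each roughness term is at most one. □

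Measure the roughness of a block by
$$r_Q(\mathbf c)=\max\Big\{1,\ \max_{1\le|\alpha|\le k}\big(R^{2|\alpha|}|c_{Q,\alpha}|\big)^{1/|\alpha|}\Big\}.$$
Then $r_Q^\nu\le Ce_Q$, and each roughness term of $e_Q$ is at most $r_Q^\nu$.

**Lemma 5.** *Each phase ends after at most $\ell^C|\mathcal Q|\eta^{-2}$ steps. The final coefficients satisfy*
$$\sum_Qe_Q\le C\ell^3|\mathcal Q|,\qquad r_Q^k\le R,\qquad\|c_Q\|\le CR/\delta_*,\qquad v_{Q,\gamma}\le h.$$

*Proof.* By (C1) and (5), $|c_{Q,0}|\le\ell^3+u_{Q,\gamma}+C$ for each $\gamma$. Since $u\le1+u^\nu/2$, averaging over $\gamma$ gives $|c_{Q,0}|\le2\ell^3+e_Q/2$. Hence
$$\tfrac12\sum e_Q-2\ell^3|\mathcal Q|\le\mathcal E\le\tfrac32\sum e_Q+2\ell^3|\mathcal Q|.\tag{11}$$

Suppose a phase starts with $\sum e_Q\le\ell^C|\mathcal Q|$. This holds for the first phase, since $v_{Q,\gamma}(0)\le C\ell^2$ by Lemma 4. As $\mathcal E$ decreases, (11) preserves a bound of this form throughout the phase. Remark 1 then bounds the number of steps.

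Lemma 3 gives $|\mathcal Q|\le\varepsilon^{-d-5}$. So every term in the averages defining $e_Q$ is at most $\varepsilon^{-d-m-6}$. By the choice of $\nu$, we have $r_Q^k\le R$ and $u_{Q,\gamma}\le R$. Therefore $\|c_Q\|\le CR/\delta_*$, and the same bound holds for $c_Q^*$.

At the end of the phase, convexity and the stopping rule give
$$\mathcal E(\mathbf c)\le\mathcal E(\mathbf c^*)+\sum_Q\eta E_Q\|c_Q-c_Q^*\|\le\ell^3|\mathcal Q|+\frac CR\sum e_Q.$$
With (11), this yields $\sum e_Q\le C\ell^3|\mathcal Q|$, with a constant independent of the phase. By (5), halving $\delta$ multiplies each $e_Q$ by at most $C$. Thus the next phase also starts as supposed. In the last phase, $v_{Q,\gamma}\le\delta_*(R+C)\le h$. □

The next lemma shows that no cell is sacrificed for the benefit of the others.

**Lemma 6.** *The final polynomials satisfy $w_Q\ge W_j-C\ell\tau$ on $Q(3)$ for every $Q\in\mathcal Q_j$.*

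*Proof.* Let $g_Q=\omega_Q(0)-c_{Q,0}$. By Lemmas 4 and 5, $(W_j-w_Q)/\tau$ differs from $g_Q$ by at most $C/R\le\frac14$ on $Q(3)$. It suffices to prove $g_Q\le C\ell$. By (C3) and Proposition 1(i),
$$|g_Q-g_{Q'}|\le2\qquad\text{for }Q'\in\mathcal N(Q).\tag{12}$$

Fix a smooth convex function $\chi$ with $\chi(r)=0$ for $r\le-1$ and $\chi(r)=r$ for $r\ge1$. The smoothed maximum
$$\mu(a,a')=a+\tau\chi\big((a'-a)/\tau\big)$$
is convex and non-decreasing in both arguments. It commutes with adding a common constant, is at least $a$, and equals $a$ when $a'\le a-\tau$. For $t\ge0$, let $\mathbf c^t$ be the coefficients obtained by replacing each $w_Q$ with the degree $k$ Taylor polynomial of $\mu(w_Q,W_j-t\tau)$ at $x_Q$.

We first show that
$$e_Q(\mathbf c^t)\le Ce_Q(\mathbf c),\qquad\|c_Q^t\|\le CR/\delta_*.\tag{13}$$
On $[-3,3]^d$, the $\xi$-derivatives of order $i\in\{1,\dots,k+1\}$ of $(w_Q-a_Q)/\tau$ and of $\omega_Q$ are bounded by $C(r_Q/R^2)^i$. By the chain rule, the same holds for $(\mu(w_Q,W_j-t\tau)-a_Q)/\tau$. Hence $r_Q(\mathbf c^t)\le Cr_Q(\mathbf c)$, and the Taylor remainder of this normalized function is at most $CR^{-k}=o(\delta_*)$.

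The functions $\mu(w_Q,W_j-t\tau)$ satisfy (C1)–(C4) with the same $v$ as the $w_Q$:

- For (C4), both arguments of $\mu$ satisfy the inequality. Apply monotonicity, commutation with constants and Jensen's inequality.
- For (C3), $\mu$ is $1$-Lipschitz in the maximum norm and $|W_j-W_{j+1}|\le\tau$.
- For (C2) and the upper bound in (C1), the second argument lies at least $\tau$ below the bound.
- The lower bound in (C1) is preserved because $\mu(a,a')\ge a$.

Thus $v_{Q,\gamma}(\mathbf c^t)\le v_{Q,\gamma}(\mathbf c)+\delta_*$. By (5), $u_{Q,\gamma}(\mathbf c^t)\le u_{Q,\gamma}(\mathbf c)+C$. Together with Lemma 5, these estimates prove (13).

Next we identify the cells that change. Always $c^t_{Q,0}\ge c_{Q,0}$. If $g_Q\le t-2$, then $c_Q^t=c_Q$. If $g_Q\ge t+2$, then $c_Q^t$ is $c_Q^*$ with its constant term lowered by $t$. By (12) we obtain:

- If $g_Q\le t-4$, then $e_Q(\mathbf c^t)=e_Q(\mathbf c)$.
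- If $g_Q>t+4$, then $c_{Q,0}+4<c^t_{Q,0}\le c^*_{Q,0}$. Hence (C1) holds with $v=0$, as do (C2)–(C4) by Lemma 4. So $e_Q(\mathbf c^t)\le2$.

Put $S(t)=\sum_{g_Q>t}e_Q(\mathbf c)$. Using (13) for the remaining cells, we get
$$\mathcal E(\mathbf c)-\mathcal E(\mathbf c^t)\ge S(t+4)-C_3\big(S(t-4)-S(t+4)\big).$$
On the other hand, convexity, the stopping rule, (12) and (13) give
$$\mathcal E(\mathbf c)-\mathcal E(\mathbf c^t)\le\sum_{g_Q>t-2}\eta E_Q\|c_Q-c_Q^t\|\le\frac CRS(t-4)\le\tfrac12S(t-4).$$
Combining the two inequalities,
$$S(t+4)\le\frac{C_3+1/2}{C_3+1}\,S(t-4)\qquad(t\ge0).$$
Since $S(-4)\le\varepsilon^{-C}$, it follows that $S(C\ell)<1$ for a suitable $C$. Every $e_Q$ is at least one, so no cell has $g_Q>C\ell$. □

**Theorem 1.** *Assume (A1), (A2) and (A4), and let $\varepsilon$ be sufficiently small. The scheme produces a non-decreasing sequence of subsolutions with*
$$V_j-4L\,2^{-n}\le w_j^{(n)}\le V_j\qquad\text{on }\mathbb R^d,\quad0\le j\le N.$$
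*It stops, with error at most $\varepsilon$, after at most $C(\Lambda/\varepsilon)^{d/2}\varepsilon^{-m-13}$ operations. The final functions $\tilde V_j$ satisfy $V_j-\varepsilon\le\tilde V_j\le V_j$ and can be evaluated in $C\ell$ operations.*

*Proof.* Condition (3) holds for $n=0$. Suppose it holds for $n$. The functions $w'_j$ are bounded, and they are lower semicontinuous because the sets $Q(2)$ are open. By Lemma 5, all violations are at most $h$. So (C2) gives $w'_N\le F$.

Let $j<N$ and $\gamma\in\Gamma$, and let $Q$ attain the maximum defining $w'_j(x)$. Apply (C4) with $\theta=\theta_j(x,\gamma)$ and an element of $\Gamma'$ approximating $\gamma$. The term $\tau(2-jh)$ compensates for the violation, and we obtain
$$w'_j(x)\le hf_j(x,\gamma)+\mathbf E\,w'_{j+1}(x+\theta_j(x,\gamma)[y]).$$
Thus $w'$ and $w^{(n+1)}$ are subsolutions.

By Lemma 6 and Proposition 1(i), every piece $w_Q-\tau(2-jh)$ is at least $V_j-C\ell\tau$ on its cell. Since $C\ell\tau=C\Delta/\ell\le\Delta/2$, condition (3) holds for $n+1$.

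There are at most $C\ell$ iterations, each with at most $C\ell$ phases. Also $\eta^{-2}\le4N^2R^8$, $P\le\ell$ and $|\Gamma'|\le\ell^C\varepsilon^{-m}$. By Lemmas 3 and 5 and Remark 2, the total cost is at most
$$\ell^C\,N^3R^{3d+8}(\Lambda/\varepsilon)^{d/2}\varepsilon^{-m}.$$
Finally, $N^3\le C\varepsilon^{-12}$ and $R^{3d+8}\le C\varepsilon^{-11/20}$. □

## 6 Convergence for diffusions

We use the following known estimate. Under (A1) and (A2), the discrete-time value function of Section 2 satisfies
$$\sup_{j,x}|\bar V(jh,x)-V_j(x)|\le Ch^{1/4};\tag{14}$$
see Jakobsen et al. (2019, Sect. 3.2) and Picarelli and Reisinger (2020, Sect. 4). Periodicity is no longer assumed.

**Theorem 2.** *Assume (A1)–(A3), and let $\varepsilon$ be sufficiently small. A deterministic algorithm using at most*
$$C\varepsilon^{-d/s-m-13}$$
*operations computes a function $w$ with*
$$\bar V-\varepsilon\le w\le\bar V\qquad\text{on }[0,1]\times[0,1]^d.$$
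*Each evaluation of $w$ takes at most $C\log(1/\varepsilon)$ operations.*

*Proof.* Put $\rho=\varepsilon^{1/s}$. Replace each of the data $\psi$ by
$$\psi_\rho(x)=\sum_{i\in\mathbb Z^d}\psi(\rho i)\,\mathcal B(x/\rho-i),$$
where $\mathcal B$ is the centered tensor-product quadratic B-spline. This operator is positive and local, and it reproduces affine functions. Subtracting a local Taylor polynomial gives
$$|\psi_\rho-\psi|\le C\varepsilon,\qquad|\nabla\psi_\rho|\le C,\qquad|\nabla^2\psi_\rho|\le C\rho^{s-2}\quad\text{a.e.}$$
The regularity in $t$ and $\gamma$ is preserved. Under any control, Gronwall's lemma shows that the state changes by at most $C\varepsilon$ in $L^2$. So the value function changes by at most $C\varepsilon$.

Next multiply the data by a cutoff with bounded first and second derivatives that equals one on $[-\ell/4,\ell/4]^d$ and vanishes outside $[-\ell/3,\ell/3]^d$. Extend them with period $P=\ell$. A trajectory starting in $[0,1]^d$ leaves the smaller cube with probability at most $Ce^{-c\ell^2}\le\varepsilon$, uniformly in the control. The value on $[0,1]\times[0,1]^d$ again changes by at most $C\varepsilon$.

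The modified data can be evaluated in $C$ operations. They satisfy (A2) and (A4), with $CL$ in place of $L$ and $\Lambda=\rho^{s-2}$. Apply Theorem 1, noting that $(\Lambda/\varepsilon)^{d/2}=\varepsilon^{-d/s}$. By (14) and the $\frac12$-Hölder continuity of $\bar V$ in time,
$$|\tilde V_{\lfloor t/h\rfloor}(x)-\bar V(t,x)|\le C_4\varepsilon\qquad\text{on }[0,1]\times[0,1]^d.$$
Subtract $C_4\varepsilon$ from $\tilde V$, and run the whole construction with $\varepsilon/(2C_4)$ in place of $\varepsilon$. □

The matching lower bound is the usual hidden-bump argument; compare Chow and Tsitsiklis (1989).

**Proposition 2.** *Consider the problems satisfying (A1)–(A3) with $L=1$ and $\Gamma=\{-1,1\}^d$. Suppose that on each of them an algorithm estimates $\bar V(0,0)$ within $\varepsilon$, with probability at least $2/3$, from point evaluations of the data. Then its worst-case expected number of evaluations is at least $c\varepsilon^{-d/s}$.*

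*Proof.* Take $b=\gamma/\sqrt d$, $\sigma=0$ and $f=0$. Then $\bar V(0,0)$ is the minimum of $F$ on $[-d^{-1/2},d^{-1/2}]^d$. This cube contains the disjoint supports of $c\varepsilon^{-d/s}$ admissible smooth bumps with minimum $-3\varepsilon$. The algorithm must distinguish each bump from $F=0$. When run on $F=0$, it must therefore query each support with probability at least $1/3$. Summing over the supports proves the claim. □

## 7 Remarks on implementation and scope

The theorems concern the order of growth as $\varepsilon\to0$ in fixed dimension. The constants are very large, because of the polynomial degree and the use of quantifier elimination. We make no claim of practical efficiency. For $s=2$ and finitely many actions, the exponent $d/2+13$ is below $5d+4$ when $d>2$ and below $2d+4$ when $d>6$. The optimal additive constant and the optimal dependence on $m$ remain undetermined.

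In continuous time the output is a guaranteed lower bound on $\bar V$. The subsolution property is proved for the smoothed, periodic, discrete-time problem. We do not construct an $\varepsilon$-optimal control at the same cost.

Convexity of the set of subsolutions is used in Step 2 of Proposition 1 and throughout Section 5. The argument therefore does not cover differential games.

## Appendix

### A Construction of the cells

We prove Lemma 3. Call invertible matrices $T,T'$ *comparable* if $T^{-1}T'$ and its inverse are bounded by a constant.

*A discrete set of shapes.* Let $\mathcal T$ consist of the matrices $HZ$, where $H$ is diagonal with entries in $2^{\mathbb Z}$ and $Z$ is an integer lower triangular matrix with unit diagonal.

Every invertible matrix is comparable to an element of $\mathcal T$ that can be found in $C$ operations. Multiply on the right by an orthogonal matrix to make it lower triangular with positive diagonal. Scale the columns by factors in $[1,2)$ to make the diagonal entries powers of two. Then, for $i=2,\dots,d$, add multiples of column $i$, of size at most $\frac12$, to the earlier columns so that row $i$ consists of integer multiples of its diagonal entry.

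Only boundedly many $T'\in\mathcal T$ are comparable to a given $T\in\mathcal T$. Indeed, the bounded matrix $T^{-1}T'=Z^{-1}(H^{-1}H')Z'$ has diagonal $H^{-1}H'$, which is bounded above and below. Its entries therefore lie in a fixed lattice $2^{-C}\mathbb Z$.

*The cell assigned to a point.* Fix $j$ and $x\in[0,P)^d$, and write $M=M_j(x)$. Let $\tilde M$ be the set of increments for which the second difference of $\kappa|\cdot|^2-\tilde V_j$ at $x$ is at most $5\Delta$. By (3), $M\subset\tilde M\subset9M$.

Start with $A=c\varepsilon I$, whose columns lie in $M$. Search for $\xi\in(18d)^{-1}\mathbb Z^d$ with $2\le|\xi|_\infty\le4$ and $A\xi\in\tilde M$. If there is one, replace a column $i$ with $|\xi_i|\ge2$ by $A\xi$, and repeat. Each replacement at least doubles $|\det A|$, so there are at most $C\ell$ replacements.

At the end,
$$\tfrac16M\subset A[-1,1]^d\subset9dM.$$
The second inclusion holds because the columns lie in $9M$. If the first failed, $M$ would contain some $A\xi_0$ with $|\xi_0|_\infty=6$. It would then contain $A(\xi_0/2+(18d)^{-1}[-1,1]^d)$, and the search would have continued.

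Choose $T\in\mathcal T$ comparable to $R^{-3}A$, and small enough that
$$cM\subset R^3T[-1,1]^d\subset\tfrac1{32}M.$$
Choose $x_Q\in T\mathbb Z^d$ with $x-x_Q\in T[-\frac12,\frac12]^d$. By Lemma 2(ii), the cell $(x_Q,T)$ satisfies (i).

*Counting.* Suppose two such cells belong to equal or consecutive times and iterations, and their sets $Q(3)$ meet. Lemma 2(ii) shows that their matrices are comparable. As shapes and centers are discrete, each $Q(3)$ meets only boundedly many of these sets. In particular the overlap is bounded. Since $\operatorname{vol}Q(1)\ge cR^{-3d}\operatorname{vol}M_j(x)$ for $x\in Q(1)$, the number of distinct cells at time $j$ is at most
$$CR^{3d}\int_{[0,P]^d}\frac{dx}{\operatorname{vol}M_j(x)}\le CR^{3d}P^d(\Lambda/\Delta)^{d/2}.$$

*Generation and point location.* For each cell $Q$ at time $j$ from the preceding iteration, take a net in $Q(1)$ with small constant spacing in the coordinates $\xi$. In the first iteration use a cover by cubes of side $cR^{-3}\Lambda^{-1/2}$ as the preceding cells. These have comparable shapes, by Lemma 2(i).

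The cells assigned to the net points are the *children* of $Q$. By comparability, their sets $Q'(1)$ cover $Q(1)$ when the spacing is small enough. Let $\mathcal Q_j$ be the set of all children, with duplicates removed by sorting. A point is located by descending through the at most $C\ell$ generations. This proves (ii).

For $Q\in\mathcal Q_j$, take a similar net in $Q(3)$ and locate each net point in $\mathcal Q_{j+1}$. Let $\mathcal N(Q)$ consist of the cells found. By comparability their sets $Q'(2)$ cover $Q(3)$. The intersection bound above completes the proof of (iii). Each net point costs at most $\ell^C$ operations, which gives (iv). □

### B Lipschitz and semiconcavity bounds

We prove Lemma 1. The bound $|V_j|\le2L$ is immediate. By dynamic programming, $V_j$ is the infimum of the expected cost over controls adapted to the noise. Fix such a control, and let $X,X^\pm$ be the state sequences starting from $x,x\pm z$ at time $j$.

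If $|\theta|\le C|z'|$, Taylor expansion gives $\mathbf E|z'+\theta[y]|^4\le(1+Ch)|z'|^4$. Hence $\mathbf E|X_i^\pm-X_i|^4\le C|z|^4$ for all $i$. This proves the Lipschitz bound. One step of the recursion then gives $|V_j-V_{j+1}|\le C\sqrt h$.

Put $Z_i=X_i^++X_i^--2X_i$. For each of the data $\psi$,
$$|\psi(X_i^+)+\psi(X_i^-)-2\psi(X_i)|\le C|Z_i|+C\Lambda\big(|X_i^+-X_i|^2+|X_i^--X_i|^2\big).$$
Applying this to $b$ and $\sigma$ and using (1), we get
$$\mathbf E|Z_{i+1}|^2\le(1+Ch)\,\mathbf E|Z_i|^2+Ch\Lambda^2|z|^4,\qquad Z_j=0.$$
Thus $\mathbf E|Z_i|\le C\Lambda|z|^2$. Applying the same inequality to $f$ and $F$ bounds the second difference of the expected cost by $C\Lambda|z|^2$. A control that is optimal at $x$ now gives
$$V_j(x+z)+V_j(x-z)-2V_j(x)\le C\Lambda|z|^2.$$
The convexity assertion follows, with $\kappa$ a sufficiently large multiple of $\Lambda$. □
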